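# Trapeze ASGD: Optimal Time Complexity Without Knowing the Smoothness, the Noise or the Worker Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringmaster ASGD (Maranjyan et al., 2025) has optimal time complexity, but only when its stepsize and delay threshold are computed from the smoothness constant, the noise variance and the target accuracy. We introduce Trapeze ASGD, an asynchronous method that needs only the desired accuracy and confidence. Under arbitrarily heterogeneous and time-varying worker speeds, it matches the tuned complexity up to a constant factor and a lower-order additive term, with no multiplicative logarithm. The guarantee holds with high probability and covers heavy-tailed noise with an unknown tail index. We also determine what a method has to know in this setting. Either the accuracy or the noise level is enough. Without both, no zero-respecting method is optimal, even if it knows the smoothness constant and all future worker speeds.

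## 1 Introduction

The problem studied here is
$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]\big\},$$
with $f$ smooth and possibly nonconvex. A server and $n$ workers must find a point with $\|\nabla f(x)\|^2\le\varepsilon$. All workers sample from $\mathcal D$, but their speeds differ and can change at any moment.

Asynchronous SGD applies each gradient on arrival, however stale it is. Maranjyan et al. (2025) showed that it becomes time-optimal once gradients with delay at least $R$ are dropped. Their main results, Theorems 4.2 and 5.1 of that paper, take
$$R=\max\{1,\lceil\sigma^2/\varepsilon\rceil\},\qquad \gamma=\min\Big\{\frac1{2RL},\frac{\varepsilon}{4L\sigma^2}\Big\},$$
where $\gamma$ is the stepsize. The method therefore adapts to the workers, but has to be told the problem's constants. We remove this requirement.

### 1.1 Assumptions

**Assumption 1.1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

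**Assumption 1.2.** The starting point satisfies $f(x^0)-\inf f\le\Delta<\infty$.

**Assumption 1.3.** Different computations use independent samples. For some $p\in(1,2]$, $\sigma\ge0$ and all $x$,
$$\mathbb E\nabla f(x;\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^p\le\sigma^p .$$

The case $p=2$ is the setting of Ringmaster ASGD. As in its analysis, communication and server work are free. Computation times do not depend on the samples, the query points or the method's random choices.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and
$$\kappa:=\frac p{p-1},\qquad R:=\max\big\{1,\lceil(\sigma^2/\varepsilon)^{\kappa/2}\rceil\big\}.$$
For $p=2$, this $R$ is the tuned threshold above. It appears only in our analysis. Constants in $\mathcal O(\cdot)$ depend only on $p$. A method's output at time $t$ is $\hat x(t)$.

### 1.3 Related Work

Tyurin & Richtárik (2023) and Tyurin (2024) determined the optimal time complexity for fixed and for time-varying speeds, and attained it with the minibatch method Rennala SGD. Ringmaster ASGD attains it with immediate updates. Wu & Luo (2026) extended the upper and lower bounds to $p<2$. Sadiev et al. (2026) treated general norms and $(L_0,L_1)$-smoothness. All these optimality results use tuned parameters.

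Sadiev et al. also give a parameter-agnostic variant, which is the closest work to ours. Its threshold follows a preset square-root schedule and so cannot respond to $\sigma$. Attia et al. (2025) adapt batch sizes to unknown delay quantiles.

| Method | Must know | Noise | Optimal |
|---|---|---|---|
| Rennala SGD, Ringmaster ASGD | $L,\sigma,\varepsilon$ | $p=2$ | yes |
| Wu & Luo (2026) | $L,\sigma,p,\varepsilon$ | $p\in(1,2]$ | yes |
| Sadiev et al. (2026), tuned | $L,\sigma,\Delta$, horizon | $p=2$ | yes |
| **Trapeze ASGD** (Theorems 4.2, 5.1) | $\varepsilon$ | $p\in(1,2]$ | yes† |
| **Anytime variant** (Theorem 5.2) | $\sigma,p$ | $p\in(1,2]$ | yes† |
| **Lower bound** (Theorem 5.3) | may know $L,\Delta$, speeds | $p=2$ | impossible |

*Table 1. Knowledge used to reach the optimal time under arbitrary computation dynamics. †Up to a lower-order additive term.*

For a single worker, grid search matches tuned SGD up to logarithmic factors under bounded or light-tailed noise (Attia & Koren, 2024; Khaled & Jin, 2024; Zhao et al., 2026). Jiang et al. (2026) obtain optimal exponents without tuning. These guarantees count gradients. With unequal workers, that count does not determine the running time, because the threshold decides which workers are useful. This leaves a question:

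*Can a method be time-optimal when it knows neither the problem nor the workers?*

### 1.4 Contributions

- **Optimal time from the accuracy alone.** Theorems 4.2 and 5.1 recover both main bounds of Maranjyan et al. (2025) without $L$, $\sigma$, $\Delta$ or $p$. They hold with probability $1-\beta$, and $\beta$ enters only an additive polylogarithmic term.
- **Optimal time from the noise level alone.** Theorem 5.2 covers all accuracies in one execution.
- **One of the two is necessary.** Theorem 5.3 rules out methods that know neither, even with polynomial slack. A single change in worker speeds is enough.

The tuned bounds are minimax optimal, so the improvement is in the hypotheses and in the strength of the guarantee. Our constants and the degree of the polylogarithm are large, and we make no claim about practical speed.

## 2 Preliminaries and Naive Method

A *job* is one gradient computation. A *schedule* is a set of jobs with fixed start and finish times, finitely many of which start in any bounded interval. Simultaneous events are processed in a fixed order. An interval $(s,t]$ is an **$R$-round** if at least $R$ jobs both start and finish in it.

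Two models produce schedules. In both, each worker computes jobs back to back.

In the *fixed computation model* (Mishchenko et al., 2022), a job of worker $i$ lasts at most $\tau_i$, where $0<\tau_1\le\dots\le\tau_n$. Put
$$t(R):=2\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(1+\frac Rm\Big).$$

In the *universal computation model* (Tyurin, 2024), worker $i$ has finished $\lfloor\int_0^tv_i\rfloor$ jobs by time $t$, where $v_i\ge0$ is locally integrable. Put $T_0=0$ and
$$T_K:=\min\Big\{T:\ \sum_{i=1}^n\Big\lfloor\frac14\int_{T_{K-1}}^Tv_i\Big\rfloor\ge R\Big\}.\tag{1}$$

The next lemma is the counting argument of Maranjyan et al. (2025).

**Lemma 2.1** (Proof in Appendix A). *In the fixed model, every interval $(s,s+t(R)]$ is an $R$-round. In the universal model, $(T_{K-1},T_K]$ is an $R$-round whenever $T_K<\infty$.*

Tuned Ringmaster ASGD needs $\mathcal O(L\Delta/\varepsilon)$ rounds. This is our target.

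### 2.1 Why Is Grid Search Naive?

One could share the workers among copies of Ringmaster ASGD, one for each pair $(\gamma,R)$ on a grid. The resulting bound is multiplied by the size of the grid.

It is also unclear how to select a winner, since validating a point takes about $R$ samples and $R$ is unknown. Sizing the validation by the budget used so far does not help. A short burst of many workers inflates the sample count, and a long outage inflates the clock.

## 3 Trapeze ASGD

The method performs a sequence of asynchronous *runs*. Each finished run is *audited*, and the audit determines the parameters of the next run. Audits never end: the method moves ahead on provisional results and rolls back when a result changes.

The inputs are $x^0$, $\varepsilon$, a failure probability $\beta\in(0,1)$, and an arbitrary seed $\Delta_0>0$, with default $\Delta_0=\varepsilon$. Set
$$\eta:=\sqrt\varepsilon/256,\qquad H_0:=\lceil\log(5/\beta)\rceil,\qquad \ell_1:=\Delta_0/\sqrt\varepsilon .$$
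When a job starts, it is assigned independently to *lane* $b\in\{0,1,\dots\}$ with probability $\frac1{(b+1)(b+2)}$. Lane 0 performs the runs, and lane $b\ge1$ audits the $b$-th run. A job with nothing to serve is evaluated at $x^0$ and ignored.

### 3.1 Description of a Run

> **Algorithm 1: Run**
>
> **Input:** point $y$, length $\ell$, radius cap $\rho$, delay threshold $W$.
>
> Set $r=\min\{\rho,\ell\}$, $\gamma=r/W$, $J=\ell/\gamma$, $k=0$ and $w^0=\dots=w^{W-1}=y$.
>
> A lane-0 job that starts while the counter equals $k$ is evaluated at $w^k$.
>
> **While** $k<W-1+J$:
> 1. Receive a gradient $\nabla f(w^{k-\delta^k};\xi)$ of this run. If $\delta^k\ge W$, ignore it and repeat this step. Otherwise call it $g^k$.
> 2. If $k\ge W-1$, set $m^k=\frac1W\sum_{j=k-W+1}^kg^j$, $d^k=m^k/\|m^k\|$ (or $0$ if $m^k=0$), and $w^{k+1}=w^k-\gamma d^k$.
> 3. Increase $k$ by one.
>
> **Return** the endpoint $y'=w^{W-1+J}$ and the *probe* $z=w^{k^\circ}$, where $k^\circ$ is uniform on $\mathcal K=\{W-1,\dots,W-2+J\}$.

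The ratio $\ell/r$ will always be a power of two, so $J$ is an integer. Once the window is full, every gradient that is kept updates the iterate immediately. No worker ever waits.

### 3.2 Description of an Audit

Let $\mu^k=\frac1W\sum_{j=k-W+1}^k\nabla f(w^{j-\delta^j})$ be the noiseless version of $m^k$. The audit estimates four numbers:
$$S=\frac{f(y)-f(y')}{\ell},\qquad S'=\frac1J\sum_{k\in\mathcal K}\langle\mu^k,d^k\rangle,\qquad G=\|\nabla f(z)\|,\qquad G'=\|\mu^{k^\circ}\|.$$
The primed numbers are what the stale gradients predict for the unprimed ones.

Let $w:[0,1]\to\mathbb R^d$ traverse the $J$ steps linearly, spending $1/J$ on each. This path is $\ell$-Lipschitz. Each of $S$, $S'$ and $\mu^{k^\circ}$ has the form
$$\theta=\mathbb E_{V,A}[A\nabla f(w(V))],$$
where $V\in[0,1]$, $A$ is a linear map of norm at most one, and the server knows the law of $(V,A)$:

- For $S$, take $V$ uniform and $A=\langle d^k,\cdot\rangle$, where step $k$ contains $V$.
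- For $S'$, draw $k\in\mathcal K$ and then $j\in\{k-W+1,\dots,k\}$ uniformly. Take $w(V)=w^{j-\delta^j}$ and $A=\langle d^k,\cdot\rangle$.
- For $\mu^{k^\circ}$, do the same with $k=k^\circ$ and $A=I$.

To collect a *batch* of size $M$, each newly started job of the lane draws an independent query from the required law. The first $M$ of these jobs to finish are kept.

We estimate $\theta$ from two batches. The first gives stochastic gradients at $w(U_1),\dots,w(U_M)$, with $U_j$ uniform on $[0,1]$. Let $\hat g(u)$ be the one whose node $U_j$ is nearest to $u$. The second batch draws $(V_j,A_j)$ and gives
$$\hat\theta=\mathbb E_{V,A}[A\hat g(V)]+\frac1M\sum_{j=1}^MA_j\big(\nabla f(w(V_j);\xi_j)-\hat g(V_j)\big).\tag{2}$$
We estimate $G'$ by the norm of (2), and $G$ by the norm of a plain average of $M$ gradients at $z$. One *trial* thus consists of seven consecutive batches.

An audit is an infinite sequence of *checkpoints* $i=1,2,\dots$. Checkpoint $i$ performs $H$ consecutive trials with $M=2^i$ and returns the coordinatewise median $E_i\in\mathbb R^4$. Algorithm 2 specifies $H$.

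### 3.3 Choosing the Stepsize and the Delay Threshold

Each run starts from a state $(y,\ell,\rho,W,h)$, where $h$ is an integer tally. Given estimates $(\hat S,\hat S',\hat G,\hat G')$, the first applicable rule below gives the *verdict*. It also turns the run's starting state into the next state.

1. **Stop** if $\hat G\le128\eta$.
2. **Accept** if $\hat S\ge2\eta$. Set $y\leftarrow y'$, $\ell\leftarrow4\ell$, $h\leftarrow h-1$.
3. **Curvature** if $\max\{|\hat S-\hat S'|,|\hat G-\hat G'|\}>3\eta$. Set $\rho\leftarrow r/2$, $\ell\leftarrow\ell/2$, $h\leftarrow h-1$.
4. **Noise** otherwise. Set $\ell\leftarrow\ell/2$, $h\leftarrow h+1$. If now $h=H_0$, set $W\leftarrow2W$ and $h\leftarrow0$.

> **Algorithm 2: Trapeze ASGD**
>
> Keep a stack of runs. Start run 1 from the state $(x^0,\ell_1,\infty,1,0)$.
>
> When run $b$ finishes, start its audit in lane $b$. Its checkpoint $i$ uses $H=H_0+2(i_1+\dots+i_{b-1}+i)$, where $i_a$ is the checkpoint at which run $a$ last published.
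>
> When this checkpoint returns $E_i$, compare it with the vector $P$ last published by the run. **If** $i=1$ **or** $\|E_i-P\|_\infty>(1-1/i)\eta$:
> 1. Publish $P\leftarrow E_i$.
> 2. Delete all runs above $b$, together with their audits.
> 3. Compute the verdict from $P$. Unless it is Stop, start run $b+1$ from the next state.
>
> **Output** $\hat x(t)$: the probe of the top run if its current verdict is Stop, and $x^0$ otherwise.

### 3.4 Why Does the Margin Grow?

Without $\sigma$, the server cannot tell when an estimate has become accurate, so it must stay ready to revise it. With a constant margin, a true value near the boundary could trigger a revision very late and destroy all subsequent work. The margin $(1-1/i)\eta$ grows by about $\eta/i^2$ per checkpoint, while the error shrinks geometrically. Once the error is well below this increment, no further revision occurs. The server does not need to know when that happens.

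### 3.5 Comparison to Previous Methods

Several components are borrowed:

- The delay threshold is from Ringmaster ASGD, and the batch collection is from Rennala SGD.
- Normalized steps along averaged gradients follow Cutkosky & Mehta (2020) and Wu & Luo (2026).
- Validating a random iterate follows Ghadimi & Lan (2013). Measuring descent by gradients at random points of a step appears in Cutkosky et al. (2023).
- Estimator (2) is a nearest-neighbor control variate (Leluc et al., 2023; Blanchet et al., 2023). The median trick is due to Nemirovski & Yudin (1983).
- Expanding and shrinking steps, analyzed by a random walk, follows probabilistic trust-region methods (Bandeira et al., 2014).
- Optimistic execution with rollback is standard in distributed simulation (Jefferson, 1985).

What is new here is the use of never-ending audits with growing margins, together with a test that separates a bad stepsize from a bad threshold.

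## 4 Theoretical Analysis

We first bound the number of rounds, for any schedule. Let
$$\Lambda:=\log\Big(2+\frac{\sigma^2+L(\Delta+\Delta_0)}\varepsilon+\frac\Delta{\Delta_0}+\frac1\beta\Big),\qquad c:=\max\{34,\,10+2\kappa\}.$$

**Theorem 4.1** (Proof in Appendix B). *Let Assumptions 1.1–1.3 hold. There is an integer*
$$\bar K=\mathcal O\Big(\frac{L(\Delta+\Delta_0)}\varepsilon+\Lambda^c\Big),\tag{3}$$
*independent of the schedule, with the following property. If $[0,T]$ contains $\bar K$ disjoint $R$-rounds, then with probability at least $1-\beta$ Trapeze ASGD satisfies*
$$\|\nabla f(\hat x(t))\|^2\le\varepsilon/2\quad\text{for all }t\ge T.$$
*Moreover, for each $t\ge T$,*
$$\mathbb E\|\nabla f(\hat x(t))\|^2\le\varepsilon/2+4096\,\beta\,(\varepsilon+\sigma^2+L\Delta).\tag{4}$$

With the default seed, (3) reads $\mathcal O(L\Delta/\varepsilon+L+\Lambda^c)$. Lemma 2.1 now gives the main result for fixed speeds.

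**Theorem 4.2** (Optimality of Trapeze ASGD). *Let Assumptions 1.1–1.3 hold. In the fixed computation model, the conclusions of Theorem 4.1 hold with $T=\bar K\,t(R)$. If $\Delta_0\le\Delta$ and $\Lambda^c\le L\Delta/\varepsilon$, then*
$$T=\mathcal O\left(\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(\frac{L\Delta}\varepsilon+\frac{L\Delta}{m\varepsilon}\Big(\frac{\sigma^2}\varepsilon\Big)^{\kappa/2}\Big)\right).\tag{5}$$

*Proof.* By Lemma 2.1, $[0,T]$ contains $\bar K$ disjoint $R$-rounds. The two conditions give $\bar K=\mathcal O(L\Delta/\varepsilon)$. Substituting $R\le1+(\sigma^2/\varepsilon)^{\kappa/2}$ into $t(R)$ gives (5). ∎

For $p=2$, (5) is the bound of Maranjyan et al. (2025) and matches the lower bound of Tyurin & Richtárik (2023). For $p<2$, it matches the lower bound of Wu & Luo (2026).

Take $\Delta_0=\varepsilon$ and $\beta=\varepsilon^2$, so that $\varepsilon$ is the only parameter. For every problem with $L\Delta>0$, both conditions then hold for all small $\varepsilon$, and the right side of (4) is at most $\varepsilon$. How small $\varepsilon$ must be does not depend on the number of workers or on their speeds.

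### 4.1 Proof Techniques

The proof follows only the runs that are never deleted, and there are $\mathcal O(\Lambda^2)$ of them. Accepted runs decrease $f$ in proportion to their length. Rejected runs have comparable total length, because $\ell$ is halved after each rejection.

A Curvature verdict proves that the radius was too large. Noise verdicts are rare once the threshold is large enough. So neither parameter overshoots, and the runs cost $\mathcal O(N+\Lambda^2)$ rounds, where $N$ is of order $L(\Delta+\Delta_0)/\varepsilon$.

Estimator (2) makes all the audits cost only $(1+N^{2/3})\operatorname{poly}(\Lambda)$ rounds. Since this is sublinear in $N$, the logarithms become additive.

## 5 Optimality Under Arbitrary Computation Dynamics

Trapeze ASGD never reads a clock, so changing speeds require no new argument.

**Theorem 5.1** (Optimality of Trapeze ASGD). *Let Assumptions 1.1–1.3 hold. In the universal computation model, the conclusions of Theorem 4.1 hold with $T=T_{\bar K}$, where $T_K$ is given by (1) and $\bar K$ by (3).*

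*Proof.* Combine Lemma 2.1 and Theorem 4.1. ∎

Tuned Ringmaster ASGD has the same sequence (1), with index $\lceil48L\Delta/\varepsilon\rceil$. As in that work and in Tyurin (2024), optimality in this model is understood up to constants in the index and in the recursion.

The noise level can replace the accuracy as the known quantity.

**Theorem 5.2** (Proof in Appendix C). *Let Assumptions 1.1–1.3 hold. A variant of Trapeze ASGD with inputs $x^0,\sigma,p,\beta$ has the following property with probability at least $1-\beta$. For all $\varepsilon\in(0,1]$ and all $t\ge T_{K'}$, we have $\|\nabla f(\hat x(t))\|^2\le\varepsilon$, where*
$$K'=\mathcal O\Big(\frac{L\Delta}\varepsilon+L+\Lambda_1^{c+1}\Big),\qquad\Lambda_1:=\log\Big(2+\frac{1+\sigma^2+L+\Delta}\varepsilon+\frac1\beta\Big).$$

One of the two must be known. A possibly randomized method is *zero-respecting* if it starts at $0$ and its queries use only coordinates that were nonzero in a gradient already received. This is the restriction used in the lower bounds cited above, and both of our methods satisfy it.

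**Theorem 5.3** (Proof in Appendix D). *Fix $C\ge1$ and $\bar\varepsilon>0$, and let $K(\varepsilon,\sigma):=\lceil(1/\varepsilon+\log(1+\sigma))^C\rceil$. There exist speeds $v_1,\dots,v_n$, a time $t$, and two convex problems $f_0,f_1$ with $p=2$, $L=2$, $\Delta=1/8$, noise levels $\sigma_0,\sigma_1$ and accuracies $\varepsilon_0,\varepsilon_1\le\bar\varepsilon$, such that:*

1. *$t\ge T_{K(\varepsilon_j,\sigma_j)}$ for $j=0,1$, where (1) uses the value of $R$ for problem $j$;*
2. *no zero-respecting method that gets the same inputs on both problems has $\mathbb P(\|\nabla f_j(\hat x(t))\|^2\le\varepsilon_j)\ge3/4$ for both $j$.*

The common inputs may include $L$, $\Delta$ and all the functions $v_i$. For these problems, fixed $\beta$, small $\varepsilon$ and large $C$, the index $K(\varepsilon,\sigma)$ exceeds both $\bar K$ and $K'$. So for $p=2$ and zero-respecting methods, a guarantee of the kind in Theorems 5.1 and 5.2 is possible if the method is given $\varepsilon$ or $\sigma$, and impossible if it is given only $L$, $\Delta$ and the speeds.

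## 6 Conclusion and Future Work

The optimal time complexity of asynchronous SGD can be reached from the target accuracy alone, or from the noise level alone, under arbitrary computation dynamics. It cannot be reached with neither.

We have not determined the smallest possible additive term. Other open problems are to avoid storing the trajectories of audited runs, and to cover $(L_0,L_1)$-smooth functions and heterogeneous data.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Attia, Gaash, Koren (2025). Faster stochastic optimization with arbitrary delays via asynchronous mini-batching.
- Attia, Koren (2024). How free is parameter-free stochastic optimization? arXiv:2402.03126.
- von Bahr, Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
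- Bandeira, Scheinberg, Vicente (2014). Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*
- Blanchet, Chen, Lu, Ying (2023). When can regression-adjusted control variates help? arXiv:2305.16527.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Jefferson (1985). Virtual time. *ACM TOPLAS*.
- Jiang, Wang, Yang, Zhang, Li (2026). Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799.
- Khaled, Jin (2024). Tuning-free stochastic optimization. *ICML*.
- Leluc, Portier, Segers, Zhuman (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.
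- Maranjyan, Tyurin, Richtárik (2025). Ringmaster ASGD: the first asynchronous SGD with optimal time complexity. arXiv:2501.16168.
- Mishchenko, Bach, Even, Woodworth (2022). Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Nesterov (2018). *Lectures on Convex Optimization*.
- Sadiev, Maranjyan, Ilin, Richtárik (2026). Ringmaster LMO: asynchronous linear minimization oracle momentum method. arXiv:2605.18174.
- Tyurin (2024). Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
- Tyurin, Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
- Wu, Luo (2026). Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19379.
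- Zhao, Yan, Attia, Koren, Zhang, Zhao (2026). Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888.

## A Proof of Lemma 2.1

If a worker finishes $a$ jobs in an interval, at least $a-1$ of them also start in it.

In the fixed model, $a\ge\lfloor t(R)/\tau_i\rfloor$. For the minimizing $m$, the interval therefore contains at least
$$\sum_{i\le m}\big(t(R)/\tau_i-2\big)=2(R+m)-2m\ge R$$
whole jobs.

In the universal model, $a\ge\lfloor I_i\rfloor$ with $I_i=\int_{T_{K-1}}^{T_K}v_i$. Since $\max\{\lfloor I_i\rfloor-1,0\}\ge\lfloor I_i/4\rfloor$, the claim follows from (1). ∎

## B Proof of Theorem 4.1

**Two standard facts.** If $\zeta_1,\dots,\zeta_M$ are martingale differences in a Euclidean space with $\mathbb E\|\zeta_j\|^p\le s^p$, then
$$\mathbb E\Big\|\frac1M\sum_j\zeta_j\Big\|\le2sM^{-1/\kappa}.\tag{6}$$
Indeed, real martingale differences satisfy $\mathbb E|\sum\zeta_j|^p\le2\sum\mathbb E|\zeta_j|^p$ (von Bahr & Esseen, 1965). Projecting on an independent standard Gaussian vector and averaging extends this to vectors. Jensen's inequality then gives (6).

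Second, suppose each of $H$ independent numbers falls outside a given interval with probability at most $q$. A union bound over subsets of size $\lceil H/2\rceil$ gives
$$\mathbb P(\text{their median falls outside the interval})\le(4q)^{H/2}.\tag{7}$$

**The tree of runs.** We may assume that infinitely many jobs finish. Otherwise, append jobs after both $T$ and the last finish time. Almost surely, every run or batch that is not deleted then ends.

Give run $b$ the *address* $(i_1,\dots,i_{b-1})$ from Algorithm 2, and give its checkpoint $i$ the address $(i_1,\dots,i_{b-1},i)$. No run address is executed twice.

A job's sample, and the random query of an audit job, affect nothing before the job arrives. Whether and where the job is used does not depend on them. We may therefore draw them on arrival, from independent supplies of randomness, one for each run address. The supply of a run covers its gradients, its probe and its audit.

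Condition on the lanes. While a run exists, it has exclusive use first of lane 0 and then of its audit lane. Its start time, state and delays are thus determined by the supplies of its ancestors. Its results are determined by these and its own supply.

For the analysis, continue each run and its audit as if they were never deleted, and start a child at each publication whose verdict is not Stop. This defines a tree of runs. Each actual run agrees with its counterpart in the tree until it is deleted.

**Constants.** Put
$$\bar\ell:=\ell_1+\frac{3\Delta}\eta,\qquad N:=\frac{L\bar\ell}\eta=\mathcal O\Big(\frac{L(\Delta+\Delta_0)}\varepsilon\Big),\qquad \alpha(M,\ell):=6\sigma M^{-1/\kappa}+2L\ell M^{-3/2}.$$
Let $W_*\ge1$ be the least power of two with $2\sigma W_*^{-1/\kappa}\le\eta$. Then $W_*=\mathcal O(R)$.

Let $i_*\ge1$ be the least integer with
$$16\,\alpha(2^{i_*},\bar\ell)\le\eta/(4i_*^2),\tag{8}$$
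and let $M_*=2^{i_*}$. Then $i_*=\mathcal O(\Lambda)$. Since either $i_*=1$ or (8) fails at $i_*-1$,
$$M_*=\mathcal O\big(R\Lambda^{2\kappa}+N^{2/3}\Lambda^{4/3}\big).\tag{9}$$

The *main branch* of the tree starts at run 1. From each run, it passes to the child created by that run's last publication among checkpoints $1,\dots,i_*$. It ends if this publication has verdict Stop.

**Lemma B.1** (Audit accuracy). *There is an event $\mathcal A$, of probability at least $1-2\cdot2^{-H_0}$, on which the following holds throughout the tree. Checkpoint $i$ of a run of length $\ell$ estimates all four numbers within $16\alpha(2^i,\ell)$, and estimates $G$ within $32\sigma2^{-i/\kappa}$.*

**Lemma B.2** (Main branch). *There are a deterministic integer $B=\mathcal O(\Lambda^2)$ and an event $\mathcal B$, of probability at least $1-2^{-H_0}$, such that on $\mathcal A\cap\mathcal B$:*

1. *every run of the main branch is actually executed, is never deleted, and does not publish after checkpoint $i_*$;*
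2. *the branch ends after at most $B$ runs, and its last probe has $G\le129\eta$;*
3. *along the branch, $W_b\le W_*$ and $\sum_b\ell_b/r_b\le B+16N$.*

**Lemma B.3** (Time). *There is an integer $\bar K$ satisfying (3) with the following property. If $[0,T]$ contains $\bar K$ disjoint $R$-rounds, there is an event $\mathcal C$ of probability at least $1-2\cdot2^{-H_0}$ such that, on $\mathcal A\cap\mathcal B\cap\mathcal C$, the last run of the main branch completes checkpoint $i_*$ by time $T$.*

*Proof of Theorem 4.1.* The three events hold together with probability at least $1-5\cdot2^{-H_0}\ge1-\beta$. On them, the output at every $t\ge T$ is the last probe of the main branch, and $(129\eta)^2\le\varepsilon/2$.

For (4), let $G_0=\sqrt\varepsilon+32\sigma$. A probe can be output only if some checkpoint estimated its $G$ by at most $\sqrt\varepsilon/2$.

Suppose $G>G_0$. A plain average has mean error at most $\sigma$. So one trial returns at most $\sqrt\varepsilon/2$ with probability at most $2\sigma/G\le G_0/(16G)$. By (7) and $H\ge4$, the checkpoint does so with probability at most $2^{-H}G_0^2/G^2$.

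Summing over all checkpoint addresses gives
$$\sum2^{-H}=2^{-H_0}\sum_{b\ge1}\Big(\sum_{i\ge1}4^{-i}\Big)^b=2^{-H_0-1}.\tag{10}$$
Hence probes with $G>G_0$ contribute at most $\beta G_0^2$ to the expectation. Every other output has squared gradient norm at most $G_0^2+2L\Delta$, because $\|\nabla f(x^0)\|^2\le2L\Delta$. The expectation is therefore at most $\varepsilon/2+\beta(2G_0^2+2L\Delta)$, which implies (4). ∎

### B.1 Proof of Lemma B.1

Condition on the run. Let $U(u)$ be the node nearest to $u$, and write $\hat g(u)=\nabla f(w(U(u)))+\zeta(u)$. For $u,s\in[0,1]$ we have $\mathbb P(|U(u)-u|>s)\le(1-s)^M\le e^{-Ms}$. Therefore $\mathbb E|U(u)-u|^2\le2/M^2$.

The error $\hat\theta-\theta$ is the sum of the averages over $j$ of three sequences, each centered conditionally on the first batch:
$$A_j\big[\nabla f(w(V_j))-\nabla f(w(U(V_j)))\big],\qquad A_j\big[\nabla f(w(V_j);\xi_j)-\nabla f(w(V_j))\big],\qquad -A_j\zeta(V_j).$$
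Given the first batch, the terms of each sequence are independent.

Terms of the first sequence have second moment at most $2L^2\ell^2/M^2$. Their centered average thus has mean norm at most $\sqrt2L\ell M^{-3/2}$. The centered terms of the other two sequences have $L^p$ norms at most $\sigma$ and $2\sigma$. By (6),
$$\mathbb E\|\hat\theta-\theta\|\le\alpha(M,\ell).$$

The plain average at $z$ has mean error at most $2\sigma M^{-1/\kappa}$, and taking norms does not increase errors. By Markov's inequality and (7) with $q=1/16$, each median violates its claimed bound with probability at most $2^{-H}$. A union bound over the four numbers, together with (10), finishes the proof. ∎

### B.2 Proof of Lemma B.2

Steps 1–3 take place on $\mathcal A$.

**Step 1: published values settle.** Consider a run with $\ell\le\bar\ell$. By (8), every $E_i$ with $i\ge i_*$ is within $\eta/(4i_*^2)$ of the truth. After checkpoint $i_*$, the publication rule ensures $\|P-E_{i_*}\|_\infty\le(1-1/i_*)\eta$. So $P$ is within $\eta$ of the truth. For $i>i_*$,
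$$\|P-E_i\|_\infty\le\Big(1-\frac1{i_*}+\frac1{2i_*^2}\Big)\eta\le\Big(1-\frac1{i_*+1}\Big)\eta\le\Big(1-\frac1i\Big)\eta.$$
Hence the run never publishes again.

**Step 2: lengths.** We show by induction that $\ell_b\le\bar\ell$ along the main branch. Suppose this holds for runs $1,\dots,b$.

By Step 1, each accepted run among them has $S\ge\eta$, so it lowers $f(y)$ by at least $\eta\ell$. The other runs leave $y$ unchanged. The accepted lengths therefore sum to at most $\Delta/\eta$.

Call a run *rejected* if its verdict is Curvature or Noise. The update rules give
$$0<\ell_{b+1}=\ell_1+3\sum_{\text{accepted}}\ell_a-\frac12\sum_{\text{rejected}}\ell_a\le\bar\ell .$$
This closes the induction. It also bounds the sum of the rejected lengths by $2\bar\ell$. Including a final Stop run, $\sum_b\ell_b\le4\bar\ell$.

Step 1 now applies to the whole branch. Each run after the first starts at the final publication of its parent, so no ancestor publishes later. This proves item 1.

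**Step 3: Curvature verdicts.** The points defining $\mu^k$ have indices at least $k-2W+2$. They lie within $2W\gamma=2r$ of every point of step $k$. Hence
$$|S-S'|\le2Lr,\qquad|G-G'|\le2Lr .$$
A Curvature verdict implies that one of these differences exceeds $\eta$, and so $r>\eta/(2L)$. It follows that $\rho>\eta/(4L)$ always, and
$$\ell_b/r_b\le1+4L\ell_b/\eta.\tag{11}$$
The value of $r$ is at most $\bar\ell$ at the first Curvature verdict, and it at least halves from one such verdict to the next. Their number therefore satisfies $n_C\le2+\log(1+N)$.

**Step 4: Noise verdicts.** Define
$$\bar\mu=\frac1J\sum_{k\in\mathcal K}\|\mu^k\|,\qquad \bar e=\frac1J\sum_{k\in\mathcal K}\|m^k-\mu^k\|.$$
Call a run *regular* if $\bar e\le6\eta$ and $G'\le6\bar\mu$.

We first bound the chance of an irregular run, without conditioning on $\mathcal A$. Given the lanes and the supplies of the earlier main-branch runs, the next run has fixed delays and a fresh supply. Each $m^k-\mu^k$ is then an average of $W$ martingale differences. If $W=W_*$, (6) gives $\mathbb E\bar e\le\eta$. Also, $G'$ has mean $\bar\mu$ over the choice of $k^\circ$. By Markov's inequality, such a run is irregular with probability at most $1/3$.

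Let $Z$ count irregular minus regular runs among the main-branch runs so far with $W=W_*$. Since $\frac13\cdot2+\frac23\cdot\frac12=1$, the process $2^Z$ is a nonnegative supermartingale. By the maximal inequality, the event $\mathcal B$ that $Z$ never reaches $H_0$ has probability at least $1-2^{-H_0}$.

Now work on $\mathcal A\cap\mathcal B$. A Noise verdict means that $\hat S<2\eta$, $\hat G>128\eta$, and both estimated differences are at most $3\eta$. Hence $S'<6\eta$ and $G'>124\eta$.

On the other hand, $\langle\mu^k,d^k\rangle\ge\|\mu^k\|-2\|m^k-\mu^k\|$. So a regular run with $G'>124\eta$ has
$$S'\ge\bar\mu-2\bar e\ge G'/6-12\eta>8\eta .$$
Thus only irregular runs receive a Noise verdict. When $W$ first equals $W_*$ we have $h=0$, and afterwards $h\le Z<H_0$. So $W$ never exceeds $W_*$.

**Step 5: counting.** Consider any initial part of the branch with no Stop verdict. Let $n_A$, $n_C$, $n_N$ count its Accept, Curvature and Noise verdicts, and let $D=H_0(1+\log W_*)$. The tally and the length give, respectively,
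$$n_N-n_A-n_C\le D,\qquad 2n_A-n_N-n_C\le\log(\bar\ell/\ell_1).$$
Adding them gives $n_A\le\log(\bar\ell/\ell_1)+2n_C+D$. Therefore
$$n_A+n_C+n_N\le2\log(\bar\ell/\ell_1)+6n_C+3D=\mathcal O(\Lambda^2).$$
The branch thus reaches Stop within $B=\mathcal O(\Lambda^2)$ runs. Its last run has $G\le\hat G+\eta\le129\eta$, which proves item 2. Summing (11) proves item 3. ∎

### B.3 Proof of Lemma B.3

On the main branch, checkpoints up to $i_*$ have $H\le\bar H:=H_0+2Bi_*=\mathcal O(\Lambda^3)$. Let $T_{\rm fin}$ be the time at which the last run completes checkpoint $i_*$. By Lemma B.2, $[0,T_{\rm fin}]$ is covered by the time spans of:

- at most $B$ runs, and
- at most $7\bar Hi_*B$ batches, each of size at most $M_*$ and in one of the lanes $1,\dots,B$.

**Choice of $\bar K$.** Let $u_0=\lceil64W_*/R\rceil=\mathcal O(1)$. Let $u_1$ be the least multiple of $u_0$ with
$$u_1R\ge(B+1)(B+2)\big(2M_*+8\ln(8B)\big).$$
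Let $\bar K$ be the least multiple of $u_1$ that exceeds
$$2u_0(3B+16N)+32u_1\bar Hi_*B.\tag{12}$$
By (9), $u_1=\mathcal O(\Lambda^{4+2\kappa}+N^{2/3}\Lambda^{16/3})$. Young's inequality then gives
$$\bar K=\mathcal O\big(N+\Lambda^{10+2\kappa}+N^{2/3}\Lambda^{34/3}\big)=\mathcal O(N+\Lambda^c).$$

**The lanes get their share.** Partition the $\bar K$ rounds in two ways: into consecutive *short groups* of $u_0$ rounds, and into consecutive *long groups* of $u_1$ rounds. A short group is *rich* if it contains at least $W_*$ whole jobs of lane 0. A long group is *rich* if it contains at least $M_*$ whole jobs of each lane $1,\dots,B$.

A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. So each group is rich with probability at least $7/8$, independently of the other groups of its kind.

There are at least $32H_0$ groups of each kind. Let $\mathcal C$ be the event that at least three quarters of the groups of each kind are rich. By Hoeffding's inequality, $\mathcal C$ fails with probability at most $2e^{-H_0}$. On $\mathcal C$, at least $\bar K/2$ rounds belong both to a rich short group and to a rich long group.

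**Rich groups force progress.** A batch closes by the end of the first rich long group that begins after it opens. So its span meets at most two rich long groups.

Now take a rich short group that begins after run $b$ starts. During this group, either the run ends or its counter rises by at least $W_b$. Otherwise the group's $W_*\ge W_b$ lane-0 jobs would all have delay below $W_b$ and would all be counted, a contradiction. The run needs fewer than $(\ell_b/r_b+1)W_b$ increments. So its span meets at most $\ell_b/r_b+2$ rich short groups.

If $T_{\rm fin}>T$, each of the $\bar K/2$ rounds above meets one of these spans. By Lemma B.2,
$$\bar K/2\le u_0(3B+16N)+14u_1\bar Hi_*B,$$
which contradicts (12). ∎

## C Proof of Theorem 5.2

The variant works in stages $s=0,1,\dots$. Stage $s$ starts Algorithm 2 afresh from $x^0$, with
$$\varepsilon_s=2^{-s},\qquad\beta_s=2^{-s-1}\beta,\qquad\Delta_0=\varepsilon_s^2 .$$
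It ignores jobs that started earlier. Write $\eta_s=\sqrt{\varepsilon_s}/256$.

The stage ends when some checkpoint $i$ with $32\sigma2^{-i/\kappa}\le\eta_s$ estimates $G$ by at most $129\eta_s$. The corresponding probe becomes the output and remains so until the next stage ends. Before stage 0 ends, the output is $x^0$.

Each stage starts at a stopping time, and later jobs have fresh lanes and samples. So Lemmas B.1–B.3 apply conditionally on the past. In Lemma B.3, take $T$ to be the first time by which the required rounds have elapsed since the stage began. If there is no such time, we use only Lemmas B.1 and B.2. Since $\sum_s\beta_s=\beta$, the resulting events hold in all started stages with probability at least $1-\beta$. They do not depend on $\varepsilon$. We work on their intersection.

By Lemma B.1, the probe recorded in stage $s$ has $G\le130\eta_s\le\sqrt{\varepsilon_s}$.

The stage ends no later than checkpoint $i_*$ of the last main-branch run. Indeed, (8) gives $32\sigma2^{-i_*/\kappa}\le\eta_s$. Also, the estimate at that checkpoint is within $\eta_s$ of the published value, which is at most $128\eta_s$.

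Fix $\varepsilon\in(0,1]$ and let $s_*=\lceil\log(1/\varepsilon)\rceil$. For $s\le s_*$ we have $\varepsilon_s>\varepsilon/2$. So $\mathcal O(1)$ consecutive $R$-rounds form one round for accuracy $\varepsilon_s$, and the value of $\Lambda$ in stage $s$ is $\mathcal O(\Lambda_1)$. By Lemma B.3, stages $0,\dots,s_*$ end within
$$\sum_{s=0}^{s_*}\mathcal O\Big(\frac{L\Delta}{\varepsilon_s}+L\varepsilon_s+\Lambda_1^c\Big)=\mathcal O\Big(\frac{L\Delta}\varepsilon+L+\Lambda_1^{c+1}\Big)$$
$R$-rounds. From then on, every output has squared gradient norm at most $\varepsilon_{s_*}\le\varepsilon$. Lemma 2.1 completes the proof. ∎

## D Proof of Theorem 5.3

We combine Nesterov's (2018) chain quadratic with a Bernoulli oracle of the kind used by Arjevani et al. (2023).

**Parameters.** For a large integer $k$, set
$$d=4k+1,\qquad\varepsilon_0=(16d^2)^{-2},\qquad\sigma_0=0,\qquad t=4\max\{k,K(\varepsilon_0,0)\},$$
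$$\varepsilon_1=k^{-1/(2C)},\qquad\sigma_1^2=4t,\qquad n=\lceil\sigma_1^2/\varepsilon_1\rceil .$$
Let $v_1\equiv1$. For $i\ge2$, let $v_i=1$ on $[0,4k]$ and $v_i=0$ afterwards.

Since $\sigma_1$ is polynomial in $k$, for large $k$ we have $K(\varepsilon_1,\sigma_1)\le k$ and $\varepsilon_0,\varepsilon_1\le\min\{\bar\varepsilon,1/4\}$.

For problem 0, $R=1$ and $T_j\le4j$ for all $j$. For problem 1, $R=n$ and $T_j=4j$ for $j\le k$. This proves item 1.

**The two problems.** Problem 0 has exact gradients and
$$f_0(x)=\frac18\Big[(x_1-1)^2+\sum_{j<d}(x_{j+1}-x_j)^2\Big].$$
Its minimizer is $x^*=(1,\dots,1)$. With $u_0=0$, the Cauchy–Schwarz inequality gives
$$d^{-2}\|u\|^2\le\sum_{j=1}^d(u_j-u_{j-1})^2\le4\|u\|^2.$$
So the Hessian of $f_0$ has eigenvalues in $[1/(4d^2),1]$.

Let $\psi(0)=0$ and $\psi'(s)=\min\{\max\{s,0\},1\}$. Problem 1 is
$$f_1(x;\xi)=f_0(x)+4t\,\xi\,\psi(x_d),\qquad\xi\sim\operatorname{Bernoulli}\big(1/(4t)\big).$$
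Then $f_1(x)=f_0(x)+\psi(x_d)$, and the gradient variance is at most $4t=\sigma_1^2$. Both objectives are convex, nonnegative and $2$-smooth, and both equal $1/8$ at the origin.

**No point solves both.** Suppose $\|\nabla f_0(x)\|^2\le\varepsilon_0$. Then $\|x-x^*\|\le1/4$, so $\psi'(x_d)\ge3/4$. Therefore $\|\nabla f_1(x)\|\ge3/4-1/16>\sqrt{\varepsilon_1}$.

**The problems are hard to tell apart.** If a point is supported on the first $j<d$ coordinates, both oracles return the same vector, and it is supported on the first $j+1$ coordinates. Each gradient takes at least one second. By induction, a zero-respecting query made at time $s\le4k$ is supported on the first $\lfloor s\rfloor<d$ coordinates.

Workers $2,\dots,n$ therefore return the same answers on both problems. Worker 1 finishes at most $t$ gradients by time $t$. With probability at least $3/4$, all of them have $\xi=0$. On that event, executions on the two problems with the same random choices coincide up to time $t$.

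Suppose the method succeeds on problem 0 with probability at least $3/4$. Then, with probability at least $1/2$, its output on problem 1 satisfies $\|\nabla f_0(\hat x(t))\|^2\le\varepsilon_0$ and hence $\|\nabla f_1(\hat x(t))\|^2>\varepsilon_1$. This proves item 2. ∎
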